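# Microscopic Universality of Random Matrix Ensembles with an Arbitrary Weight on o(n) Rational Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-particle β-ensembles, with $\beta>0$ fixed, whose weight is an arbitrary function or measure in the traces $\mathrm{Tr}\,\varphi(M)$, where $\varphi'$ runs through the rational functions of degree at most $m$ with a given denominator. The class contains restricted trace ensembles, multi-trace models, rational potentials, and ensembles with prescribed values of the characteristic polynomial. We prove that for $m=o(n)$ the statistics of consecutive spacing ratios, averaged over the spectrum, are those of the $\mathrm{Sine}_\beta$ process, and that deviations have exponentially small probability in $n$. The result is uniform in the weight and in the poles, and no limiting density is assumed. The condition $m=o(n)$ cannot be relaxed.

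## 1 Introduction

The local eigenvalue statistics of the ensembles $\exp[-n\,\mathrm{Tr}\,V(M)]$ do not depend on $V$. This is a theorem for large classes of potentials, both in the unitary case [1] and for all $\beta$ [2]. For a fixed regular potential the averaged local statistics also obey exponential bounds [3, 4]. These proofs start from the macroscopic density and use its regularity.

Other invariant weights behave differently on the macroscopic scale. Multi-trace terms [5], and the constraint $\delta(A^2-\frac1n\mathrm{Tr}\,V(M))$ of the restricted trace ensembles (RTEs) [6], destroy the universality of the smoothed two-point function. Akemann and Vernizzi [7] found that the sine law nevertheless survives in the RTE with monomial $V$. They conjectured that it survives for general $V$, since a global constraint should not affect local statistics. Rigorous results are known for the Gaussian RTE [8] and for certain smooth mean-field interactions [9].

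Here we prove a general form of this principle and determine how many constraints it tolerates. Write
$$\lambda_1<\dots<\lambda_n,\qquad \lambda_{ij}=\lambda_i-\lambda_j,\qquad s_i=\lambda_{i+1}-\lambda_i,\qquad \Delta=\prod_{i<j}\lambda_{ji}.$$
Let $1\le m<n-1$, let $Q\not\equiv0$ be a real polynomial of degree at most $m$, and let $\varphi_a$ be a primitive of $x^a/Q(x)$. An *ensemble of degree $m$* is a probability measure on $\{\prod_iQ(\lambda_i)\ne0\}$ of the form
$$\mathbb P(d\lambda)=F\Big(\sum_i\varphi_0(\lambda_i),\dots,\sum_i\varphi_m(\lambda_i)\Big)\,\Delta^\beta\,d\lambda .\tag{1.1}$$
Here $F$ may be any positive measure on $\mathbb R^{m+1}$, for instance a product of δ-functions. This makes sense because the $m+1$ sums have independent gradients. We also allow $F$ to depend on the numbers of eigenvalues between the real zeros of $Q$, so hard walls are included.

Such an ensemble need not have a limiting density. We therefore use spacing ratios [10], which need no unfolding. For a function $\mathcal O$ on $(0,\infty)^r$ put
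$$\mathcal O_i=\mathcal O\Big(\frac{s_{i+1}}{s_i},\dots,\frac{s_{i+r}}{s_{i+r-1}}\Big),\qquad \bar{\mathcal O}=\frac1n\sum_{i=1}^{n-r-1}\mathcal O_i .$$
Let $\langle\mathcal O\rangle_\beta$ be the corresponding expectation under the Palm measure of $\mathrm{Sine}_\beta$.

**Theorem 1.** *Let $\beta>0$, let $\mathcal O$ be bounded and continuous, and let $\epsilon>0$. There is $\delta>0$ such that, for all $n$ and every ensemble of degree $m\le\delta n$,*
$$\mathbb P\big(|\bar{\mathcal O}-\langle\mathcal O\rangle_\beta|>\epsilon\big)\le e^{-\delta n}.$$

The constant $\delta$ does not depend on $F$ or $Q$. The following cases are covered whenever they are normalizable.

* **Traces of powers.** For $Q=1$ the weight is any function of $\mathrm{Tr}M,\dots,\mathrm{Tr}M^{m+1}$. This includes every polynomial RTE and every invariant polynomial action of degree $o(n)$.
* **Characteristic polynomials.** For $Q=\prod_a(x-z_a)$ the weight is any function of the values $\det(z_a-M)$. The $o(n)$ points $z_a$ may be real, arbitrarily close to one another, or in conjugate pairs.
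* **Rational potentials.** The derivative $V'$ may be any $n$-dependent rational function of degree $o(n)$. Laguerre and Jacobi weights with arbitrary exponents and additional trace constraints are examples.
* **Circular ensembles.** In the variable $\tan(\theta/2)$, we obtain circular ensembles with any weight depending on $\mathrm{Tr}\,U,\dots,\mathrm{Tr}\,U^{o(n)}$.

In particular the conjecture of [7] holds for spacing ratios averaged over the spectrum. We make no claim about correlation functions at a fixed energy.

The proof has two parts. In Section 2 we show that the constraints disappear in the local limit seen from a random eigenvalue, a point of view taken from [11]. We derive a loop equation with a random rational Lagrange multiplier. We then control the multiplier by counting zeros and by the classical rank bound for Loewner matrices [12].

In Section 3 we identify the limit, which satisfies a version of the Gibbs equations of [13]. The uniqueness theorems [14, 15] for those equations assume bounds on the energy or the number variance, which are not available here. We first prove rigidity from a loop equation, in the spirit of [16]. We then use convexity in the ordered coordinates, as in [2, 4].

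Section 4 shows that the hypotheses cannot be dropped, and the appendix contains one longer computation. The only result on random matrices that we use is the Gaussian limit theorem of [17].

## 2 The constrained ensemble: removing the constraints

Throughout this section we take a sequence of ensembles with $m/n\to0$. To obtain exponential bounds, we multiply each by $e^{\Psi}$ and normalize. Here $\Psi=\vartheta\sum_i\mathcal O_i$, with $\mathcal O$ smooth and compactly supported, $|\vartheta|\le1$ and $\vartheta\to0$.

Constants $C,c$ depend only on $\beta$ and $\mathcal O$ unless stated otherwise. The root $o$ is an independent uniform index. We write $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix and $\|\cdot\|_1$ for its trace norm.

### 2.1 The loop equation with constraints

Let $f_i=\sum_{k\ne i}1/\lambda_{ik}$. Integration by parts along the level sets of the sums in (1.1) gives
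$$\mathbb E\big[\operatorname{div}X+X\cdot(\beta f+\nabla\Psi)\big]=0\tag{2.1}$$
for every smooth compactly supported field $X$ tangent to these sets. We use no other property of $F$.

It helps to impose further constraints. Fix $2\le N\le n$, and let $\mathcal P$ be an independent, uniformly chosen residue class modulo $N$. We call its indices *pins* and all other indices *active*. Pins will not be moved, and vectors and matrices are indexed by the active indices. Put $m'=m+|\mathcal P|$ and
$$\mathcal Q=\Big\{\frac{P(x)}{Q(x)\prod_{p\in\mathcal P}(x-\lambda_p)}:\ \deg P\le m'\Big\}.$$
With sums over all indices, including pins, define
$$\sigma_j^{-2}=\sum_{0<|k-j|\le3N}\lambda_{kj}^{-2},\qquad H_{kj}=\frac{\sigma_j}{\lambda_{kj}},\qquad B_{kj}=\frac{\sigma_k\sigma_j}{\lambda_{kj}^2},\qquad \tau_j(R)=\sum_{R<|k-j|\le3N}H_{kj}^2 ,$$
and $H_{jj}=B_{jj}=0$.

We have $\sigma_j\le\nu_j:=\min(s_{j-1},s_j)$. Comparison with an integral therefore shows that the row sums of $B$ are at most 4. Put $D_j=\sigma_j\partial_j$. The matrix $\Gamma_{ij}=D_j\log\sigma_i$ satisfies $|\Gamma_{ii}|\le1$ and $|\Gamma_{ij}|\le B_{ij}$ for $i\neq j$.

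Let $\Pi$ be the orthogonal projection onto the vectors $(\sigma_iq(\lambda_i))_i$ with $q\in\mathcal Q$, and let $T=1-\Pi$. For every $w$, the field with components $\sigma_i(Tw)_i$ is tangent to the level sets. The purpose of the pins is to control the long-range part of $H$.

**Lemma 2.** *Let $p(k)$ be a pin nearest to $k$, and put $H^0_{kj}=H_{kj}-H_{p(k)j}$.*

*(a) We have $H^0T=HT$, $\ \mathbb E\|H^0\|^2\le Cn$ and $\mathbb E\sum_k|H^0_{kk}|\le n/\sqrt N$.*

*(b) For $R\le N/2$ we can write $H=H'+H''+H'''$. Here $H'$ consists of the entries with $|k-j|\le R$, while $\|H''\|^2\le C\sum_j\tau_j(R)$ and $\operatorname{rank}H'''\le|\mathcal P|$.*

*Proof.* The first identity holds because $1/(\lambda_p-x)\in\mathcal Q$.

Call $(k,j)$ *near* if $|j-p(k)|\le2N$, and *far* otherwise. Put $\Lambda_p=\sum_{|j-p|\le2N}H_{pj}^2$. Averaging over $\mathcal P$ gives $\mathbb E\sum_p\Lambda_p\le n/N$. Each pin serves at most $2N$ indices, so the near entries contribute at most $2n+4N\sum_p\Lambda_p$ to $\|H^0\|^2$. Also $\sum_k|H^0_{kk}|\le(n\sum_p\Lambda_p)^{1/2}$.

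For a far entry with $p=p(k)>j$,
$$|H^0_{kj}|\le\sigma_j\big(\lambda_{p-N,j}^{-1}-\lambda_{p+N,j}^{-1}\big),$$
where missing eigenvalues are placed at infinity. These bounds telescope in $p$, and their sum is at most $2\sigma_j/\lambda_{j+N,j}$. The case $p<j$ is symmetric. Hence the far entries of column $j$ have square sum at most $C\tau_j(N/2)\le C$. This proves (a).

For (b), let $H'''_{kj}=H_{p(k)j}$ for far entries and zero for near ones. This matrix has at most $|\mathcal P|$ distinct rows, and the estimate on $H''$ follows from the bound just proved. ∎

Put $\pi_k=\Pi_{kk}$, so that $\sum_k\pi_k=m'+1$. Put also $\gamma_k=\beta-\pi_k$ and
$$\Phi_i=\sigma_i\sum_{k\ne i\text{ active}}\frac{\gamma_k}{\lambda_{ik}} .$$
Regarding $\gamma$ as a diagonal matrix, partial fractions give, for $i\ne j$,
$$\Phi_iH_{ij}+\Phi_jH_{ji}=(\gamma_i+\gamma_j)B_{ij}-(H^{\mathsf T}\gamma H)_{ij}.\tag{2.2}$$

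**Proposition 3.** *Suppose $m'$ is less than the number of active indices. There is a random $q\in\mathcal Q$ such that $\xi_i=\Phi_i-\sigma_iq(\lambda_i)$ satisfies $\mathbb E|\xi|^2\le Cn$. Moreover, for every smooth $w$, with $Dw=(D_jw_i)$,*
$$\big|\mathbb E[\operatorname{div}(\sigma w)+\xi\cdot w]\big|\le C\big(\sqrt{m'/n}+|\vartheta|\big)\sup\big(\sqrt n\,\|Dw\|+n|w|_\infty\big).\tag{2.3}$$

The proof is given in Appendix A. In words, the constraints act as a rational external field $q$, together with a total charge deficit $m'+1$.

### 2.2 Eigenvalues do not accumulate

Nothing so far excludes configurations such as $\lambda_i\approx2^i$, for which $\sigma_i$ is much smaller than the spacing. We exclude them now.Let $d_i(M)=\min(\lambda_{i,i-M},\lambda_{i+M,i})$. A power of two $M$ is a *record at $i$* if $M^{0.55}/d_i(M)\ge M'^{\,0.55}/d_i(M')$ for all powers of two $M'\le M$.

**Proposition 4.** *For each power of two $M$,*
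$$\limsup_{n\to\infty}\mathbb P(M\text{ is a record at }o)\le CM^{-0.01}.$$

*Proof.* We may assume that $M$ is large. Take $N=\lceil M^{1.1}\rceil$, so that $m'\le2n/N$ for large $n$. At a record,
$$\sigma_i^{-2}\le\sum_{M'<M}\frac{2M'}{d_i(M')^2}+\frac{6N}{d_i(M)^2}\le\frac{CM^{1.1}}{d_i(M)^2}.\tag{2.4}$$

Call an active index $i$ a *satellite* if $M$ is a record at $i$, $d_i(M)=\lambda_{i,i-M}$ and $|\xi_i|\le M^{0.01}$. By Proposition 3 and reflection, it suffices to show that every configuration has at most $CnM^{-0.01}$ satellites.

Cut the indices into blocks of length $M$. Discard each block that contains a pin or an index with $\pi_k>\beta/2$, or whose convex hull contains a pole of $q$. This removes at most $Cm'M\le CnM^{-0.1}$ indices. Call a remaining block *rich* if it contains at least $M^{0.99}$ satellites. It is enough to prove that the number $A$ of rich blocks is at most $CM^{0.02}m'$.

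We do so by moving positive charges in the rational function
$$g(z)=\sum_{k\text{ active}}\frac{\gamma_k}{z-\lambda_k}-q(z)$$
until it has too many zeros.

*One block.* Let $[\alpha,\omega]$ be the hull of a rich block, and put $t(z)=z-\alpha$. By (2.4), a satellite has $t(\lambda_i)\le CM^{0.55}\sigma_i$. The next eigenvalue is at least $\sigma_i$ further to the right. Hence $t$ grows by a factor $\exp(cM^{0.01})$ over any $k=\lceil M^{0.56}\rceil$ consecutive satellites.

The middle third of the satellites contains $cM^{0.43}$ disjoint runs of $4k$ satellites. Choose a run that spans at most $CM^{0.57}$ eigenvalues. Let $x<x'$ be its $k$-th and $3k$-th satellites, and let $\ell$ be the value of $t$ at its $2k$-th satellite. Choose $y$ uniformly in $[\alpha-2\ell,\alpha-\ell]$ and set
$$\psi(z)=\sum_{j\in\text{block}}\gamma_j\Big(\frac1{z-y}-\frac1{z-\lambda_j}\Big).$$
Then $g+\psi$ is regular on $[\alpha,\omega]$.

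Let $\mu$ be the total charge of the block. Let $\mu_-$ and $\mu_+$ be its charges to the left and right of the run; both are at least $cM^{0.99}$. The contributions to $t\cdot(g+\psi)$ at $x$ and $x'$ are as follows.

* The regular part $\xi_i/\sigma_i$ of $g$ gives $O(M^{0.56})$.
* The charges in the run give $O(M^{0.55}M^{0.285})$, by Cauchy–Schwarz.
* The charges to the left of the run give $-\mu_-+O(1)$, and those to the right give $O(1)$.
* The charge at $y$ gives $O(1)$ at $x$ and $\mu+O(1)$ at $x'$.

Therefore
$$t(x)\,(g+\psi)(x)\le-cM^{0.99},\qquad t(x')\,(g+\psi)(x')\ge cM^{0.99}.\tag{2.5}$$

*Several blocks.* Make these choices independently in all rich blocks. Let $z\in\{x,x'\}$ be a test point of one of them, and put $t=t(z)$. Every other hull is at distance at least $t$ from $z$. Call another rich block $a$ *close* if $|z-\alpha_a|<4\ell_a$, and put
$$\theta_a(z)=t\,\Big|\frac1{z-\alpha_a}-\frac1{z-\omega_a}\Big|+\mathbf 1_{a\text{ close}}\,\frac{t}{|z-y_a|}.$$
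Since $\omega_a-\alpha_a\ge8\ell_a$, we have $t|\psi_a(z)|\le CM\theta_a(z)$.

The first terms of the $\theta_a$ telescope, and their sum is at most 2. Close blocks lie to the right of $z$. Their values $\ell_a$ are at least $t/4$, and at least double from one close block to the next. For a close block, the mean of $\min(1,t/|z-y_a|)$ is at most $C(t/\ell_a)^{1/2}$. Thus $\sum_a\min(1,\theta_a(z))$ has mean at most $C$.

Now select each rich block independently with probability $M^{-0.02}$, and put $\hat g=g+\sum_{a\text{ selected}}\psi_a$. Given that a block is selected, the sum of $\theta_a(x)+\theta_a(x')$ over the other selected blocks is at most $M^{-0.015}$ with probability at least $1/2$.

On this event, the other blocks change (2.5) by $O(M^{0.985})$. Also no selected $y_a$ lies in $[x,x']$, since that would force $\theta_a(x')\ge1$. So for some outcome $\hat g$ has at least $AM^{-0.02}/2$ zeros at which it changes sign from negative to positive.

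*Counting zeros.* The function $\hat g$ is a sum of, say, $p$ simple fractions with positive coefficients and distinct real poles, plus a rational function of degree at most $Cm'$. The latter collects $q$ and the terms with $\gamma_k\le0$. Hence $\hat g$ has at most $p+Cm'$ zeros.

On all but $Cm'$ of the intervals between consecutive positive poles, $\hat g$ runs continuously from $+\infty$ to $-\infty$. Each such interval contains a sign change from positive to negative. This leaves at most $Cm'$ sign changes in the other direction, so $A\le CM^{0.02}m'$. ∎

From now on let $N\to\infty$ so slowly that the bound of Proposition 4 holds, with a larger $C$, for all $M\le3N$. Then $m'/n\to0$.

Outside an event of probability $CR_0^{-0.01}$ there is no record in $(R_0,3N]$. In that case $d_o(M)\ge(M/R_0)^{0.55}\sigma_o$ for $M\le3N$, and so $\tau_o(R)\le CR_0^{1.1}R^{-0.1}$. Consequently
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\,\tau_o(R)=0.\tag{2.6}$$
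In particular $\nu_o/\sigma_o$ is tight, because $\tau_o(R)\le1/2$ implies $\nu_o^2\le4R\sigma_o^2$.

### 2.3 The local limit

Write $f^{(i)}_j=\sum_{l\ne j,\ |l-i|\le N}1/\lambda_{jl}$.

**Lemma 5.** *Fix $k\geq1$ and $L$. For each $i$, let $X^{(i)}=\sigma w^{(i)}$ be a smooth field with the following properties:*

* *it moves only $\lambda_i,\dots,\lambda_{i+k}$, and its components sum to zero;*
* *it vanishes unless $\lambda_{i+k}-\lambda_i\le L\sigma_j$ for all $i\le j\le i+k$;*
* *$|w^{(i)}|+\|Dw^{(i)}\|\le L$.*

*Then $\mathbb E[\operatorname{div}X^{(o)}+\beta X^{(o)}\cdot f^{(o)}]\to0$.*

*Proof.* For $i$ even and $j$ odd put
$$K[H]_{ij}=(\gamma_i+\gamma_j)B_{ij}-(H^{\mathsf T}\gamma H)_{ij}-\xi_iH_{ij}-\xi_jH_{ji}.$$
By (2.2) this equals $\sigma_i\sigma_j(q(\lambda_i)-q(\lambda_j))/\lambda_{ij}$. It is the Loewner matrix of a rational function of degree at most $m'$, so its rank is at most $m'$.

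By Lemma 2(b), $K[H'+H'']$ has rank at most $5m'$. Put $Z=K[H'+H'']-K[H']$. The trace norm of a matrix of rank at most $5m'$ is its pairing with a partial isometry of the same rank. Hence
$$\|K[H']\|_1\le\sqrt{5m'}\,\|K[H']\|+2\|Z\|_1 .$$
We have $\|K[H']\|\le C_R(\sqrt n+|\xi|)$ and $\|Z\|_1\le C(\sqrt n+|\xi|)\|H''\|$. Therefore
$$\frac1n\,\mathbb E\sum_{|i-j|=1}|K[H']_{ij}|\le C_R\sqrt{m'/n}+C\,(\mathbb E\tau_o(R))^{1/2}.\tag{2.7}$$

For neighbouring active indices $j,l\in[i,i+k]$, the corresponding entry of $K[H']$ equals
$$\frac{\sigma_j\sigma_l}{\lambda_{jl}}\Big[\Big(\beta f_j^{(i)}-\frac{\xi_j}{\sigma_j}\Big)-\Big(\beta f_l^{(i)}-\frac{\xi_l}{\sigma_l}\Big)\Big]\tag{2.8}$$
up to two errors. The pins and deficits $\pi$ within distance $R$ give an error of mean $O_R(m'/n)$. The omitted tail gives $O(\tau_j(R-1)+\tau_l(R-1))$. By (2.6) and (2.7), the quantity (2.8) tends to zero in $L^1$ for $i=o$.

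Now apply (2.3) to the sum of those $w^{(i)}$ whose windows contain no pin. Its right side is $o(n)$. The omitted windows form a fraction $O(k/N)$ and have bounded integrands. Finally, since $X^{(i)}$ has zero sum, summation by parts and (2.8) allow us to replace $\xi_j/\sigma_j$ by $\beta f_j^{(i)}$. ∎

By a *Gibbs sequence* we mean a random strictly increasing sequence $(x_j)_{j\in\mathbb Z}$, taken modulo increasing affine maps, with three properties.

1. Its law is invariant under shifts of the index.
2. Almost surely $\sum_{j\ne0}(x_j-x_0)^{-2}<\infty$.
3. Let $J$ be a finite interval of indices. Given $(x_l)_{l\notin J}$ and $\sum_{j\in J}x_j$, the points $(x_j)_{j\in J}$ have, on the resulting polytope, a density proportional to
$$\prod_{i<j\in J}(x_j-x_i)^\beta\prod_{l\notin J}\prod_{j\in J}|x_l-x_j|^\beta .\tag{2.9}$$

The infinite product is understood through its ratios at two points of the polytope. These converge because $\sum_{j\in J}x_j$ is fixed.

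**Proposition 6.** *The spacing ratios seen from $o$ are tight in $(0,\infty)^{\mathbb Z}$. Every subsequential limit is the sequence of ratios of a Gibbs sequence.*

*Proof.* Pass to a subsequence along which all the ratios $s_{o+i}/s_{o+j}$ converge jointly in law in $[0,\infty]$. The limit is shift invariant.

Below, $\chi$ is a smooth cutoff equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Sums over $l$ are restricted to $|l-i|\le N$. By monotonicity, such sums of $\lambda_{lj}^{-2}$ are comparable with the sum that defines $\sigma_j$.

Call $j$ a *descent* if $s_{j+1}/s_j=0$ in the limit, and an *ascent* if this ratio is infinite. A *valley* is a finite run of mutually comparable spacings that follows a descent and ends with an ascent.

We first exclude valleys. Let $I=[\lambda_i,\lambda_{i+k}]$, let $\bar\lambda$ be the mean of its $k+1$ eigenvalues, and put
$$\kappa=\sum_{l\notin[i,i+k]}\frac{|I|^2}{\operatorname{dist}(\lambda_l,I)^2}.$$
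Let $\phi\ge0$ be a smooth compactly supported function of the ratios inside $I$. For small $\theta$, Lemma 5 applies to $X_j=\phi\,\chi(\kappa/\theta)(\lambda_j-\bar\lambda)$. It gives
$$\Big(k+\beta\binom{k+1}2\Big)\mathbb E[\phi\,\chi(\kappa/\theta)]\le C_{\phi,k}\big(\mathbb P(\theta\le\kappa\le2\theta)+\theta\big)+o(1).$$
Take a joint limit in law with $\kappa$, and then let $\theta\to0$. We obtain $\mathbb E[\phi\mathbf 1_{\kappa=0}]=0$. But $\kappa=0$ on a valley, by (2.6). So there are no valleys.

If both ascents and descents occurred, recurrence would produce a valley. Suppose only descents occur, say at $j$. Then $\nu_j$ is comparable with $s_j$, and arbitrarily many eigenvalues lie within $2s_j$ of $\lambda_j$. This contradicts the tightness of $\nu_o/\sigma_o$. The case of ascents is symmetric.

Hence all ratios are finite and positive. By (2.6), property 2 holds and the truncated sums converge jointly with the ratios.

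For property 3, rescale so that the two neighbours of the block are at $\pm1$. Let $\phi$ be a smooth compactly supported function of the ordered interior points, and let $\psi$ be one of finitely many exterior points. For $a,b\in J$, apply Lemma 5 to the field which in these coordinates is
$$\phi\,\psi\,\chi\Big(L^{-1}\sum_{l\notin J}x_l^{-2}\Big)(\partial_a-\partial_b).$$
In the limit we find that the conditional law of the interior, divided by (2.9), is annihilated in the sense of distributions by every $\partial_a-\partial_b$. Since the polytopes are convex, this is property 3. ∎

## 3 The microscopic limit: universality

### 3.1 Rigidity

A Gibbs sequence is not assumed to have a density. We show that it has one.

**Proposition 7.** *Almost surely, a Gibbs sequence has a representative with $x_0=0$ and $\sup_j|x_j-j|/(1+|j|)^{1/5}<\infty$.*

*Proof.* Let $J=[-k,k]$, and let $y$ run over the points outside $J$. The density (2.9) vanishes on the boundary of its polytope. So we may integrate by parts along bounded fields with zero sum.

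*Step 1: boundary terms.* The field $x_j-\bar x$, where $\bar x$ is the mean over $J$, gives
$$\mathbb E\sum_{i<j\in J}\sum_y\frac{(x_j-x_i)^2}{(y-x_i)(y-x_j)}=|J|(|J|-1)\Big(\frac1\beta+\frac{|J|}2\Big).\tag{3.1}$$
All terms are positive, and each increases when the interval $[x_i,x_j]$ grows.

Normalize $x_0=0$ and $x_1=1$. Let $k=4h$ and $\ell=x_h-x_{-h}$, and write $O_P$ for bounds in probability as $k\to\infty$. Shift invariance gives $\mathbb E[1/\ell]\le1/h$, because
$$\sum_{0\le j<h}\frac{x_{j+1}-x_j}{x_{j+h}-x_{j-h}}\le1 .$$
Apply (3.1) to $[-2h,2h]$, keeping only the terms with $i\le-h$ and $j\ge h$. This gives
$$\sum_{|l|>2h}\frac{\ell^2}{|x_l|(|x_l|+\ell)}=O_P(k).$$
The terms with $2h<|l|\le k$ show that $\ell/|x_{\pm k}|=O_P(1)$. Hence
$$|x_{\pm k}|^{-1}=O_P(1/k),\qquad \sum_yy^{-2}=O_P(1/k).$$
Next apply (3.1) to $J$, taking $x_i$ and $x_j$ on opposite sides of 0. This gives
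$$\sum_{j\in J,\ y:\ x_j/y\ge1/2}\frac{|y|}{|y-x_j|}=O_P(k^2).$$

For $z$ with $\eta=\operatorname{Im}z>0$ put
$$a_j=\frac\eta{z-x_j},\qquad u(z)=\sum_{j\in\mathbb Z}|a_j|^2,\qquad A(z)=\sum_{j\in\mathbb Z}a_j^2 .$$
Fix a number $u>1$. Let $z=x_0+i\eta$ be the unique point above $x_0$ with $u(z)=u$. The preceding bounds, together with $\sum_{j\in J}|a_j|\le\sqrt{|J|u}$, yield
$$\mathcal E:=\sum_{j\in J}\sum_y|a_y|^2\Big(|a_j|+\frac\eta{|x_j-y|}\Big)=O_P(k^{-1/2}).\tag{3.2}$$

*Step 2: moments of $A$.* Put $A_J=\sum_{j\in J}a_j^2$ and $v_j=\eta\operatorname{Im}(\bar A_Ja_j^2)$ for $j\in J$. This field has zero sum. We have $\operatorname{Im}a_j=-|a_j|^2$ and
$$\eta\,\frac{a_j^2-a_l^2}{x_j-x_l}=a_ja_l(a_j+a_l).$$
It follows that the derivative along $v$ of the logarithm of (2.9) is
$$-\beta u|A_J|^2+O\big((u+\mathcal E)|A_J|\big).\tag{3.3}$$

Suppose now that $\mathcal E\le2$. The terms with $j=0$ in (3.2) show that $|y-x_0|\ge c\eta$ for all $y$. Along any field, $\dot\eta/\eta$ is a weighted average of the quotients $(\dot x_j-\dot x_0)/(x_j-x_0)$. So a field of the form $\phi(x_j)\mathbf 1_{j\in J}$ moves $z$ at speed at most $C(\sup|\phi|+\eta\sup|\phi'|)$.

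At fixed $z$, the divergence of $v$ is at most $2u(1+|A_J|)$ in absolute value. The dependence on $z$ adds the derivative of $x_0$ along $\partial v/\partial\operatorname{Re}z$ and the derivative of $\eta$ along $\partial v/\partial\eta$. Both are $O(u)$, by the speed bound.

The same bound shows that along $v$ the quantities $\eta$ and $a_j$ change at relative rate $O(|A_J|)$. So do the distances $|x_j-y|$, because $|a_j|^2\eta/|x_j-y|\le\max(1,4\mathcal E)$. Altogether,
$$|\operatorname{div}v|\le Cu(1+|A_J|),\qquad |v\cdot\nabla A_J|\le Cu|A_J|,\qquad |v\cdot\nabla\mathcal E|\le C|A_J|.$$

Integrate by parts along $\chi(\mathcal E)|A_J|^{2p}v$, using (3.3) and $|A_J|\le u$. We obtain
$$\mathbb E\big[\chi|A_J|^{2p+2}\big]\le C_p\,\mathbb E\big[\chi\,(|A_J|^{2p}+|A_J|^{2p+1})\big]+Cu^{2p}\,\mathbb P(\mathcal E\ge1).$$
Let $k\to\infty$ and use (3.2). It follows that every moment of $A(z)$ is bounded uniformly in $u$.

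*Step 3: counting points.* When $z$ moves upwards from level $u$ to level $u'$, each $a_j$ moves along a semicircle, and $|a_j'-a_j|^2\le|a_j'|^2-|a_j|^2$. So $A$ changes by at most $2\sqrt{u'(u'-u)}$.

Put $\epsilon=1/15$. Apply Borel–Cantelli at the levels $u=\sqrt2,\sqrt3,\dots$ above every $x_j$. With constants that are random from now on, this gives
$$|A(z)|\le C\,(|j|+u(z))^\epsilon\qquad\text{for all }z=x_j+i\eta .$$

We have $\eta\,\partial_\eta u=u+\operatorname{Re}A$, and $u(i\eta)\to\infty$ as $\eta\to\infty$. Hence $u(i\eta)/\eta$ has a finite positive limit. Dilate the sequence so that this limit is $\pi$. Then $u(x+i\eta)\le C(1+|x|+\eta)$.

Let
$$G(z)=c_0+\sum_j\Big(\frac1{z-x_j}+\frac{x_j}{1+x_j^2}\Big),$$
so that $u=-\eta\operatorname{Im}G$ and $A=-\eta^2G'$. Since $G'(i\eta)$ is integrable at infinity, we can choose $c_0\in\mathbb R$ so that $G(i\eta)\to-i\pi$. Also $|G'(x+i\eta)|\le C/\eta$ for $\eta\ge1+|x|$, so the limit is the same on every vertical line. With $w=2+|j|+|x_j|$, integration from infinity gives
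$$|G(x_j+i\eta)+i\pi|\le C(w+\eta)^\epsilon/\eta\qquad(\eta\ge1).$$

Termwise integration gives, for every $Y>0$,
$$\pi j=-\int_0^{x_j}\operatorname{Im}G(x+iY)\,dx+\int_0^Y\operatorname{Re}\big[G(x_j+i\eta)-G(i\eta)\big]\,d\eta .$$
Take $Y=w^2$. The first term is $\pi x_j+O(1)$. In the second, the range $\eta\ge1$ contributes $O(w^{3\epsilon})$. The range $\eta\le1$ contributes $O(w^\epsilon)$, because
$$\int_0^1\operatorname{Re}G(x+i\eta)\,d\eta=\operatorname{Re}G(x+i)+O(u(x+i))=O(|G(x+i)|).$$
Thus $|x_j-j|\le Cw^{1/5}$, which proves the claim. ∎

### 3.2 Uniqueness

**Proposition 8.** *All Gibbs sequences have the same law.*

*Proof.* Let $x,\tilde x$ be independent Gibbs sequences. Put $J=[-k,k]$ and $\ell=k^{1/4}$. Normalize each sequence to have density one and $\sum_{j\in J}x_j=0$. This normalization depends only on the conditioning data in (2.9). By Proposition 7, with probability tending to one both sequences satisfy
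$$|x_j-j|\le\max(k,|j|)^{1/4}\quad\text{for all }j.\tag{3.4}$$

Fix two exteriors that satisfy (3.4). The first conditional density is proportional to $e^{-\mathcal H}$, where
$$\mathcal H=-\beta\log\Delta+\sum_{j\in J}W(x_j),\qquad W'(t)=\beta\sum_{l>k}\Big(\frac1{x_l-t}+\frac1{x_{-l}-t}\Big).$$
Define $\tilde{\mathcal H}$ in the same way. We compare both with
$$\mathcal H_0=-\beta\log\Delta+\sum_{j\in J}h_jx_j,\qquad h_j=\beta\sum_{l\in J\setminus\{j\}}\frac1{j-l}.$$

If $|j|\le k-10\ell$ and $|t-j|\le5\ell$, then (3.4) gives $|W'(t)-h_j|\le C\ell/(k-|j|)$. For the $O(\ell)$ remaining indices we use $|h_j|\le C\log k$, and $|W'|\le C\ell$ at distance at least 1 from the walls $x_{\pm(k+1)}$. Within distance 1 of a wall, convexity of $W$ gives a lower bound. After adding a constant to $\mathcal H$, we therefore have, whenever $|x_j-j|\le5\ell$ on $J$,
$$\mathcal H\ge\mathcal H_0-Ck^{3/4}.\tag{3.5}$$
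If moreover all points are at distance at least 1 from the walls, then also
$$\mathcal H\le\mathcal H_0+Ck^{3/4}.\tag{3.6}$$
The same holds for $\tilde{\mathcal H}$.

Take interiors $x,\tilde x$ that satisfy (3.4). Put $\hat x=(x+\tilde x)/2$ and $\theta=3\ell/k$. For large $k$, the bound (3.6) applies to $(1-\theta)\hat x$, for both exteriors. Since $\sum_jjh_j=\beta\binom{|J|}2$, the first-order terms cancel in
$$\mathcal H_0((1-\theta)\hat x)-\mathcal H_0(\hat x)=O(\ell^2\log k).$$
Convexity of $-\log$, keeping the gain only for neighbouring points, gives
$$\mathcal H_0(\hat x)\le\frac{\mathcal H_0(x)+\mathcal H_0(\tilde x)}2-\beta\sum_j\log\cosh\Big(\frac12\log\frac{s_j}{\tilde s_j}\Big).$$

Let $\mathcal O$ be smooth and compactly supported, and let $\bar{\mathcal O}_k$ be its average over the windows inside $J$. Suppose that $\bar{\mathcal O}_k(x)\le a$ and $\bar{\mathcal O}_k(\tilde x)\ge a+\epsilon$. Then $\sum_j|\log(s_j/\tilde s_j)|\ge c\epsilon k$. By Jensen's inequality, the sum in the last display is at least $c_\epsilon k$.

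Let $\mathcal A$ and $\tilde{\mathcal A}$ be the sets of interiors that satisfy these two inequalities and (3.4). Apply the Prékopa–Leindler inequality on the hyperplane. The contraction has Jacobian $e^{O(\ell)}$, so we get
$$\Big(\int_{\mathcal A}e^{-\mathcal H}\int_{\tilde{\mathcal A}}e^{-\tilde{\mathcal H}}\Big)^{1/2}\le e^{-\beta c_\epsilon k+Ck^{3/4}}\min\Big(\int e^{-\mathcal H},\int e^{-\tilde{\mathcal H}}\Big).$$
Averaging over the exteriors gives
$$\mathbb P\big(\bar{\mathcal O}_k(x)\le a\big)\ \mathbb P\big(\bar{\mathcal O}_k(\tilde x)\ge a+\epsilon\big)\to0 .$$
This holds for all $a$ and $\epsilon>0$, and also with $x$ and $\tilde x$ exchanged. The two Birkhoff limits are therefore the same constant. Hence $\mathcal O$ has the same expectation for both sequences. ∎

### 3.3 Proof of Theorem 1

The Gaussian β-ensemble has degree 1, so Proposition 6 applies to it. Scale it so that its limiting density $\rho$ is the semicircle on $[-2,2]$. Valkó and Virág [17] proved that for each $E\in(-2,2)$ the points $n\rho(E)(\lambda_i-E)$ converge in law to $\mathrm{Sine}_\beta$. This is a simple stationary process, normalized here to have intensity one.

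For bounded continuous $\mathcal O\ge0$, Fatou's lemma gives
$$\liminf_n\mathbb E\bar{\mathcal O}=\liminf_n\int dE\ \mathbb E\sum_i\mathcal O_i\,\mathbf 1_{0\le n(\lambda_i-E)<1}\ \ge\ \langle\mathcal O\rangle_\beta .$$
Applying this also to $\sup\mathcal O-\mathcal O$ shows that $\mathbb E\bar{\mathcal O}\to\langle\mathcal O\rangle_\beta$. So the unique Gibbs sequence has the ratios of $\mathrm{Sine}_\beta$ under its Palm measure.

Let $\mathcal O$ be smooth and compactly supported, and let $\mathbb E_\vartheta$ denote the tilted expectation of Section 2. Propositions 6 and 8 give $\mathbb E_\vartheta\bar{\mathcal O}\to\langle\mathcal O\rangle_\beta$ along every sequence with $m/n\to0$ and $\vartheta\to0$. Hence there is $\vartheta_0>0$ such that
$$|\mathbb E_\vartheta\bar{\mathcal O}-\langle\mathcal O\rangle_\beta|\le\epsilon/2$$
for all $|\vartheta|\le\vartheta_0$ and all ensembles with $m\le\vartheta_0n$.

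The derivative of $\log\mathbb E\,e^{\vartheta n\bar{\mathcal O}}$ is $n\,\mathbb E_\vartheta\bar{\mathcal O}$. Markov's inequality therefore bounds the probability in Theorem 1 by $2e^{-\vartheta_0\epsilon n/2}$.

Now let $\mathcal O$ be bounded and continuous. Choose a smooth compactly supported function $0\le\mathcal O'\le1$ with $\langle\mathcal O'\rangle_\beta$ close to 1. Apply the bound to $\mathcal O'$ and to a smooth uniform approximation of $\mathcal O\mathcal O'$. Constant prefactors are absorbed by decreasing $\delta$, since $n\ge1/\delta$. ∎

## 4 Outside the class: non-universality

**Degree proportional to $n$.** Fix $0<\alpha\le1/2$ and put $k=\lfloor\alpha n/2\rfloor$. Take a configuration with $k$ distinct values $c_a$, each of multiplicity at least 2. Its first $2k$ power sums determine it. Indeed, they force $\sum_i\prod_a(\lambda_i-c_a)^2=0$, and they then fix the multiplicities.

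Let $F$ be proportional to the indicator of a small neighbourhood of these power sums. If the neighbourhood is small enough, compactness shows that at least $k-1$ spacing ratios exceed any prescribed bound. Choose a continuous $0\le\mathcal O\le1$ that equals 1 for large ratios and has $\langle\mathcal O\rangle_\beta<\alpha/4$. Then $\bar{\mathcal O}\ge\alpha/2-2/n$ almost surely. So $m=o(n)$ is the exact condition for uniform convergence, already for $Q=1$.

**General functionals of the characteristic polynomial.** The constraints in (1.1) amount to fixing leading coefficients of $\det(z-M)$, or its values and derivatives at given points. For positive matrices with $\beta=1$, a single general linear functional of the coefficients can destroy universality.

Let $e_k$ be the elementary symmetric functions. On $\lambda_i>0$ take the weight $\exp(-\sum_{k=1}^nZ_k)$, where $Z_k=\rho^{k^2}e_k$ and $\rho>4$. Since $\Delta\,d\lambda=de_1\cdots de_n$, the $Z_k$ are independent exponential variables, conditioned on the polynomial having only real roots.

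The inequalities $e_k^2>4e_{k-1}e_{k+1}$ imply real roots [18]. They hold if all $Z_k\in[1,2]$, which has probability at least $5^{-n}$. Hence, even after conditioning, $\sum_k|\log Z_k|\le Cn$ with probability tending to one, where $C$ does not depend on $\rho$. On this event $e_k^2\ge\rho\,e_{k-1}e_{k+1}$ for all but $Cn/\log\rho$ indices $k$.

For such a $k$ and large $\rho$, choose $x>0$ with $e_{k\pm1}x^{\pm1}\le\rho^{-1/2}e_k$. The law proportional to $e_jx^j$ is log-concave, so it is concentrated at $k$ with variance $O(\rho^{-1/2})$. It is also the law of a sum of independent Bernoulli variables with odds $\lambda_ix$. Thus the $k$-th largest eigenvalue exceeds the next one by a factor at least $c\rho$. For large $\rho$ most spacing ratios are therefore large, which is incompatible with $\mathrm{Sine}_1$.

## 5 Conclusions

A weight on $o(n)$ rational traces can change the macroscopic spectrum completely. It cannot change the spacing ratios of a positive fraction of the eigenvalues, as measured by their spectral average, except with exponentially small probability. A weight of degree proportional to $n$ can. In this averaged sense, the expectation of [7] about global constraints holds in its largest possible range of $m$, and with no regularity assumption.

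Our constant $\delta$ comes from a compactness argument and is not explicit. We have also not shown that the conclusion holds in each individual window of $L\gg m$ consecutive eigenvalues when $L=o(n)$.

## Appendix A. The derivative of the projection

We prove Proposition 3. The positions of the pins are treated as parameters. For a vector $u$, put $D_u=\sum_ju_jD_j$ and let $[u]$ be the diagonal matrix with entries $u_j$.

Let $q\in\mathcal Q$ and $b_i=\sigma_iq(\lambda_i)$. The function $(q(x)-q(\lambda_i))/(x-\lambda_i)$ also lies in $\mathcal Q$. Hence every $y$ in the range of $T$ satisfies
$$\sigma_i^2q'(\lambda_i)\,y_i=-\sum_{j\ne i}(b_iH_{ij}+b_jH_{ji})\,y_j .$$
Differentiating $\Pi b=b$ gives $(D_u\Pi)b=TD_ub$, where
$$(D_ub)_i=b_i(\Gamma u)_i+\sigma_i^2q'(\lambda_i)u_i .$$
The derivative $q'$ can thus be eliminated, and we find
$$D_u\Pi=S_u+S_u^{\mathsf T},\qquad S_u=T\big([(\Gamma-H)u]-H^{\mathsf T}[u]\big)\Pi .\tag{A.1}$$

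Let $e$, $d$ and $d'$ be the diagonals of $\Gamma$, $(\Gamma-2H)T$ and $(\Gamma-H)\Pi$. Take the trace of $D(Tw)$ in orthonormal bases of the ranges of $T$ and $\Pi$. By (A.1),
$$\operatorname{tr}D(Tw)=\operatorname{tr}(TDw)-d\cdot\Pi w-(d'-H^{\mathsf T}\pi)\cdot Tw .$$
The force of the pins is annihilated by $T$, so $T(\beta\sigma f+H^{\mathsf T}\pi)=T\Phi$. Equation (2.1) for the field $\sigma Tw$ therefore becomes
$$\mathbb E\big[\operatorname{tr}(TDw)-d\cdot\Pi w+(\Phi+e-d'+D\Psi)\cdot Tw\big]=0 .\tag{A.2}$$

This identity holds whenever $w$ and $Dw$ are bounded, even without compact support. To see this, note that all coefficients are bounded for fixed $n$. The function
$$\log(1+|\lambda|^2)+\sum_i\log(1+1/s_i)+\Big(\sum_i\log|Q(\lambda_i)|\Big)^2$$
has compact sublevel sets. Its derivative along $\sigma Tw$ is bounded, because the last term is constant along tangent fields. Cutoffs built from it therefore produce no boundary term.

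Put $h^2=n+\|H^0\|^2$. By Lemma 2, $\mathbb Eh^2\le Cn$ and $\|HT\|\le h$. Since $H$ has zero diagonal,
$$d'=\operatorname{diag}\big((\Gamma-H^0)\Pi\big)+\operatorname{diag}H^0 .$$
Cauchy–Schwarz and Lemma 2 then give
$$|e|+|d|+|d'|\le Ch,\qquad \mathbb E\sum_i|d_i'|\le C\sqrt{m'n},\qquad |D\Psi|\le C|\vartheta|\sqrt n .\tag{A.3}$$

Now take $w=T\Phi$ in (A.2). By (A.1),
$$\operatorname{tr}(TDw)=\operatorname{tr}(TD\Phi)-d\cdot\Phi+d\cdot T\Phi .$$
Direct differentiation gives
$$(D_y\Phi)_j=\Phi_j(\Gamma y)_j-(H^{\mathsf T}\gamma H)_{jj}\,y_j+(B\gamma y)_j+(H^{\mathsf T}D_y\pi)_j .$$
The terms with $\Gamma$ cancel against those in $d\cdot\Phi$. Using (2.2) for the remainder, we get
$$\operatorname{tr}(TD\Phi)-d\cdot\Phi=-\operatorname{tr}(TH^{\mathsf T}\gamma H)+3\operatorname{tr}(TB\gamma)+\sum_yHy\cdot D_y\pi ,$$
where $y$ runs over an orthonormal basis of the range of $T$.

The first two terms are $O(h^2)$. For the third, $|Hy\cdot D_y\pi|\le2|Hy|\,\|S_y\|$, and (A.1) gives
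$$\sum_y\|S_y\|^2\le2\|(\Gamma-H)T\|^2+2\|HT\|^2\le Ch^2 .$$
So the third term is also $O(h^2)$. Equation (A.2) now yields
$$\mathbb E|T\Phi|^2\le C\,\mathbb E\big[h^2+h\,|T\Phi|\big],$$
and hence $\mathbb E|T\Phi|^2\le Cn$.

Finally put $\xi=T\Phi-\Pi(d+e-d')$. Then $\Phi-\xi$ lies in the range of $\Pi$, which defines $q$, and $\mathbb E|\xi|^2\le Cn$. Equation (A.2) can be rewritten as
$$\mathbb E[\operatorname{div}(\sigma w)+\xi\cdot w]=\mathbb E\big[\operatorname{tr}(\Pi Dw)+d'\cdot w-D\Psi\cdot Tw\big].$$
Since $|\operatorname{tr}(\Pi Dw)|\le\sqrt{m'+1}\,\|Dw\|$, the bounds (A.3) give (2.3). ∎
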